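# An elementary proof of asymptotic unbiasedness for adaptive Rao-Blackwellised parallel MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Schwedes and Calderhead (2021) states that adaptive Rao-Blackwellised multiple proposal MCMC is asymptotically unbiased when its adapted parameter is bounded. We give a short proof from first principles. The adapted covariance is a running second moment of the samples, so a bound on it both confines the chain and limits the movement of the parameter. A one-step minorisation and a telescoping sum complete the argument. No ergodic theorem or containment condition is used, all four proposal kernels are treated together, and the target may be any density.

## 1 Introduction

Multiple proposal Markov chain Monte Carlo (MP-MCMC) brings parallel hardware to Bayesian inference by evaluating several candidate states at once (Tjelmeland, 2004; Calderhead, 2014). Schwedes and Calderhead (2021) average over all candidates with Rao-Blackwell weights, and use the same weights to learn the mean and covariance of the proposal. The states then no longer form a Markov chain, and the estimator needs its own justification.

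Such justifications usually begin with the long-run behaviour of each fixed kernel. Haario et al. (2001), for example, combine uniform ergodicity with a mixingale theorem. Roberts and Rosenthal (2007) use a coupling that requires diminishing adaptation and containment, that is, boundedness in probability of the convergence times. Schwedes and Calderhead (2018) take the latter route for adaptive MP-MCMC.

In this paper we prove Theorem 4.1 of Schwedes and Calderhead (2021) using only estimates for a single iteration. Their case distinction between a continuity assumption and an independence assumption disappears, as neither is needed.

We recall the algorithm in Section 2, study its time averages in Section 3, and state the theorem in Section 4. The whole proof is in Appendices A.1 to A.5. Section 5, which the proof does not use, considers algorithms that are modified to enforce the bound.

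## 2 Adaptive Rao-Blackwellised MP-MCMC

### 2.1 Defining the algorithm

Let $\pi$ be a probability density on $\mathbb R^d$. We use the same letter for its measure, write $S=\{\pi>0\}$, and let $\lambda$ denote Lebesgue measure. All functions are Borel measurable.

For $\theta=(\mu,\Sigma)$, the proposal $\kappa_\theta(x,\cdot)$ is either Gaussian or Student $t$ with a fixed number of degrees of freedom greater than two. Its mean is either $x$ (random walk) or $\mu$ (independence sampler). Its covariance is $\Sigma+\gamma I$ for a fixed $\gamma\ge0$. Schwedes and Calderhead (2021) take $\gamma=0$, while $\gamma>0$ is the regularisation of Haario et al. (2001).

Algorithm 1 is their Algorithm 3 with their updates (13) and (14). We give the current state the index $0$, and start in $S$ so that the weights are always defined.

> **Algorithm 1: Adaptive Rao-Blackwellised MP-MCMC**
>
> **Input:** $X_1=x_1\in S$, $\theta_1=(\mu_1,\Sigma_1)$ with $\Sigma_1$ positive definite, $N\ge1$, and $f:\mathbb R^d\to\mathbb R$.
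>
> **for** $\ell=1,2,\dots$ **do**
>
> 1. Set $y_0=X_\ell$ and draw $y_1,\dots,y_N$ independently from $\kappa_{\theta_\ell}(y_0,\cdot)$.
> 2. Set $h_i=\pi(y_i)\prod_{j\ne i}\kappa_{\theta_\ell}(y_i,y_j)$ and $w_i=h_i/\sum_jh_j$.
> 3. Record $\tilde f_\ell=\sum_iw_if(y_i)$.
> 4. Compute $\theta_{\ell+1}$ from (1).
> 5. Set $X_{\ell+1}=y_i$ with probability $w_i$.
>
> **end**

The parameter update is

$$
\begin{aligned}
(\ell+1)\mu_{\ell+1}&=\ell\mu_\ell+\sum_iw_iy_i,\\
(\ell+1)\Sigma_{\ell+1}&=\ell\Sigma_\ell+\sum_iw_i(y_i-\mu_{\ell+1})(y_i-\mu_{\ell+1})^T.
\end{aligned}\tag{1}
$$

The estimator $\hat f_L=L^{-1}\sum_{\ell\le L}\tilde f_\ell$ is asymptotically unbiased if $\mathbb E\hat f_L\to\pi(f)$. By step 5,

$$
\mathbb E\hat f_L=\frac1L\sum_{\ell=2}^{L+1}\mathbb Ef(X_\ell),\tag{2}
$$

so it is enough to study the states $X_\ell$.

### 2.2 Properties of a single transition

Fix $b$ large enough that $\theta_1$ belongs to the compact set

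$$
\Theta=\Theta_b=\{(\mu,\Sigma):\ |\mu|\le b,\ \ b^{-1}I\le\Sigma+\gamma I\le bI\}.
$$

Parameters carry the Euclidean norm of their entries. Constants $C$ may change from line to line, but do not depend on time or on $\theta\in\Theta$.

One iteration with parameter $\theta$ has the transition kernel $P_\theta(x,dy)=r_\theta(x)\delta_x(dy)+p_\theta(x,y)\,dy$ on $S$. Here $r_\theta$ is the probability of selecting index $0$, and

$$
p_\theta(y_0,y_1)=N\int w_1\prod_{j=1}^N\kappa_\theta(y_0,y_j)\,dy_2\cdots dy_N.\tag{3}
$$

**Lemma 2.1.** *The following hold for parameters in $\Theta$ and states in $S$.*

*(i) $P_\theta$ preserves $\pi$, and $p_\theta(x,y)\le C\min\{1,\pi(y)/\pi(x)\}$.*

*(ii) There are a probability measure $\beta$ on $S$ and, for each $R>0$, a constant $c_R>0$ such that*

$$
p_\theta(x,y)\,dy\ge a_R(x)\beta(dy),\qquad a_R(x)=\frac{c_R\mathbf 1\{|x|\le R\}}{1+\pi(x)}.
$$

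*(iii) For each $R>0$, as $\delta\to0$,*

$$
\omega_R(\delta):=\sup\{|P_\theta g(x)-P_{\theta'}g(x)|:\ |x|\le R,\ |g|\le1,\ |\theta-\theta'|\le\delta\}\to0.
$$

*Proof.* See Appendix A.1. □

## 3 Time averages of the adaptive chain

### 3.1 Intuition

Suppose that $\varphi=g-P_\theta g$ with $g$ bounded. While the parameter equals $\theta$, the expected sum of $\varphi(X_\ell)$ telescopes. Lemma 2.1(ii) supplies such a $g$ for every bounded, centred $\varphi$ that vanishes where $|x|$ or $\pi(x)$ is large.

It remains to show that the parameter moves slowly and that the chain seldom visits those two regions. The trace of (1) controls both the movement and the region of large $|x|$. A holding-time estimate controls the region of large $\pi(x)$.

### 3.2 Relation to adaptive MCMC theory

The equation $\varphi=g-P_\theta g$ is Poisson's equation. Andrieu and Moulines (2006) applied it to adaptive MCMC, together with stopping at the exit from a compact parameter set. Laitinen and Vihola (2024) give a streamlined treatment under simultaneous uniform ergodicity, which can fail for the targets allowed here.

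Our series for $g$ is the classical one associated with a minorisation (Nummelin, 1984), and its boundedness goes back to the special functions of Neveu (1972). Holding the parameter fixed over blocks appears in Roberts and Rosenthal (2007) and Chimisov et al. (2018).

The closest general result known to us is due to Chotard (2026). It assumes tightness of states and parameters, vanishing parameter increments, continuous transition densities and ergodicity of every fixed kernel, and proceeds through containment and coupling. We obtain tightness from the recursion itself and need neither of the last two assumptions. Our comparison is with these works and with Schwedes and Calderhead (2018), since the supplementary appendix of the 2021 paper was not available to us.

### 3.3 Formal derivation

Let $\mathcal F_\ell$ be generated by the first $\ell-1$ iterations. Put $\tau=\inf\{\ell:\theta_\ell\notin\Theta\}$ and $n_L=\min\{L,\tau-1\}$, and define

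$$
\nu_L(h)=\frac1L\,\mathbb E\sum_{\ell\le n_L}h(X_\ell),\qquad
D_L=\sum_{\ell<n_L}|\theta_{\ell+1}-\theta_\ell|.
$$

Thus $\nu_L$ is a measure on $S$ of mass at most one.

**Lemma 3.1.** *Under the update (1), $\nu_L(|x|^2)\le C$ and $D_L\le C\log(2L)$. In particular,*

$$
\lim_{R\to\infty}\sup_L\nu_L(|x|>R)=0,\qquad \lim_{L\to\infty}\frac{\mathbb ED_L}{L}=0.\tag{4}
$$

*Proof.* See Appendix A.2. □

The next two results hold for any update rule under which $\theta_\ell$ is $\mathcal F_\ell$-measurable.

**Lemma 3.2.** *For each $R$ there is a constant $C_R$ such that every $h:S\to[0,\infty)$ vanishing for $|x|>R$ satisfies*

$$
\nu_L(h)\le C_R\left[\frac{h(x_1)}L+\iint_{S\times S}\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}(1+\pi(y))\,h(y)\,dy\,\nu_L(dx)\right].
$$

*Proof.* See Appendix A.3. □

**Proposition 3.3.** *If (4) holds, then $\nu_L(f-\pi(f))\to0$ for every bounded $f$.*

*Proof.* See Appendix A.4. □

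## 4 Asymptotic unbiasedness

A bound on the adapted parameter may be fixed in advance, or it may depend on the run. We treat both cases.

**Assumption A (Fixed bound).** *There is a constant $b$ such that, almost surely, $b^{-1}I\le\Sigma_\ell+\gamma I\le bI$ for all $\ell$.*

**Assumption B (Pathwise bound).** *Almost surely there is a finite $b$, possibly random, such that $\theta_\ell\in\Theta_b$ for all $\ell$.*

**Theorem 4.1.** *Run Algorithm 1 with any target density $\pi$ and any of the proposal kernels in Section 2.1. Then $\mathbb E\hat f_L\to\pi(f)$*

*(a) for every $\pi$-integrable $f$, under Assumption A;*

*(b) for every bounded $f$, under Assumption B.*

*Proof.* See Appendix A.5. □

The boundedness hypothesis of Schwedes and Calderhead (2021, Theorem 4.1) implies Assumption A with $\gamma=0$, so part (a) contains their statement.

We include $\gamma>0$ and part (b) because a fixed bound is very restrictive. When $\gamma=0$, recursion (1) cannot satisfy a deterministic lower bound with probability one, since a long initial run of proposals near $x_1$ makes $\Sigma_\ell$ arbitrarily small. When $\gamma>0$, Assumption A holds exactly when $\pi$ has bounded support. Part (b) is therefore the substantive statement for the unregularised algorithm, and its proof places no restriction on the support or tails of $\pi$.

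## 5 Enforcing the bound

One may instead change the update so that the parameter stays bounded. Schwedes and Calderhead (2021) do not specify such a step in their algorithm, and the way it is done matters.

**Proposition 5.1.**

*(a) Suppose that the first update leaving $\Theta$ is discarded and adaptation then stops. The estimator is asymptotically unbiased for every target density and every bounded $f$.*

*(b) Suppose that each update is replaced by its nearest point in a compact convex set $\mathcal Y\subset\Theta$ containing $\theta_1$. If $\pi$ has bounded support, the estimator is asymptotically unbiased for every $\pi$-integrable $f$.*

*(c) Without bounded support, the conclusion of (b) can fail, even for a Gaussian independence sampler, a piecewise constant target and a bounded $f$.*

*Proof.* See Appendix A.6. □

The example in (c) satisfies both the continuity and the independence assumption of the original theorem. That theorem therefore cannot be extended to projection onto an arbitrary bounded parameter set.

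## 6 Conclusions

We have derived the asymptotic unbiasedness of adaptive Rao-Blackwellised MP-MCMC from one-step bounds and telescoping sums, with no regularity condition on the target. A fixed bound on the parameter gives the result for all integrable functions, and a pathwise bound gives it for bounded functions. We have not settled whether particular projections, such as eigenvalue clipping, are valid on unbounded supports. For those algorithms and bounded integrands, Proposition 3.3 shows that it suffices to check (4).

## A Proofs

### A.1 Proof of Lemma 2.1

Each of the four kernels $\kappa_\theta(x,y)$ is positive, continuous and bounded on $\Theta\times\mathbb R^d\times\mathbb R^d$.

(i) Multiplying (3) by $\pi(y_0)$ turns the integrand into $h_0h_1/\sum_jh_j$, which is symmetric in $y_0$ and $y_1$. Hence $\pi(x)p_\theta(x,y)=\pi(y)p_\theta(y,x)$, and $\pi$ is invariant. Since $w_1\le1$, we have $p_\theta\le N\kappa_\theta\le C$. The symmetry then gives $p_\theta(x,y)\le C\pi(y)/\pi(x)$.

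(ii) Choose a bounded set $A$ with $\lambda(A)>0$ on which $\pi$ lies between two positive constants, and let $\beta$ be uniform on $A$. If $|y_0|\le R$ and $y_1,\dots,y_N\in A$, all values $\kappa_\theta(y_i,y_j)$ lie between two positive constants. The integrand in (3) is then at least a positive constant times $1/(1+\pi(y_0))$. Integrate over $y_2,\dots,y_N\in A$.

(iii) Fix $\eta\in(0,1)$. By Chebyshev's inequality there is a closed ball $B\supset\{|x|\le R\}$ that contains all $N$ proposals with probability at least $1-\eta$, whenever $|y_0|\le R$ and $\theta\in\Theta$. By uniform continuity, $|\log\kappa_\theta-\log\kappa_{\theta'}|\le\eta$ on $B\times B$ once $\delta$ is small.

The joint density of the proposals and the selected index is $w_i\prod_{j\ge1}\kappa_\theta(y_0,y_j)$. On $B^N$, replacing $\theta$ by $\theta'$ multiplies it by at least $e^{-3N\eta}$. The two laws thus share mass at least $(1-\eta)e^{-3N\eta}$. Hence $\omega_R(\delta)\le2[1-(1-\eta)e^{-3N\eta}]$, and $\eta$ was arbitrary. □

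### A.2 Proof of Lemma 3.1

In iteration $\ell$, put $T_\ell=\sum_iw_i|y_i-\mu_{\ell+1}|^2$. Taking traces in the second line of (1), and applying Jensen's inequality to the first, gives

$$
\sum_{\ell<m}T_\ell=m\operatorname{tr}\Sigma_m-\operatorname{tr}\Sigma_1,\qquad
\ell\,|\mu_{\ell+1}-\mu_\ell|\le\sqrt{T_\ell}.\tag{5}
$$

Hence $\sum_{\ell<m}(1+T_\ell)\le Cm$ for every $m<\tau$. Also $\ell|\Sigma_{\ell+1}-\Sigma_\ell|\le T_\ell+|\Sigma_{\ell+1}|$ by (1). So, for $\ell+1<\tau$,

$$
|\theta_{\ell+1}-\theta_\ell|\le\frac{C(1+T_\ell)}{\ell},\qquad
\sum_iw_i|y_i|^2\le C(1+T_\ell).
$$

By the first bound, each range $2^j\le\ell<2^{j+1}$ contributes at most $C$ to $D_L$. Thus $D_L\le C\log(2L)$.

The event $\{\ell+1<\tau\}$ is determined before $X_{\ell+1}$ is selected. The second bound therefore yields

$$
L\,\nu_L(|x|^2)\le|x_1|^2+C\,\mathbb E\sum_{\ell<n_L}(1+T_\ell)\le CL.\qquad\square
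$$

### A.3 Proof of Lemma 3.2

Put $W=(1+\pi)h/c_R$, so that $a_RW=h$. Lemma 2.1(ii) gives $r_\theta\le1-a_R$. Together with part (i), this implies

$$
h+P_\theta W\le W+V,\qquad V(x)=C\int_S\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}W(y)\,dy.
$$

Write $e_\ell(h)=\mathbb E[h(X_\ell);\,\ell<\tau]$. Since $W\ge0$, taking expectations gives

$$
e_\ell(h)+e_{\ell+1}(W)\le e_\ell(W)+e_\ell(V).
$$

By induction, $L\nu_L(h)+e_{L+1}(W)\le W(x_1)+L\nu_L(V)$. Drop the term $e_{L+1}(W)$ and divide by $L$. □

### A.4 Proof of Proposition 3.3

**Truncation.** Assume $|f|\le1$ and fix $\eta\in(0,1)$. For $M\ge\max\{1,\pi(x_1)\}$, Lemma 3.2 with the minimum bounded by one gives

$$
\nu_L(|x|\le R,\ \pi>M)\le2C_R\,\pi(\{\pi>M\}).
$$

By (4), we can choose first $R$ and then $M$ so that $K=\{x\in S:|x|\le R,\ \pi(x)\le M\}$ satisfies $\pi(K^c)\le\eta$ and $\sup_L\nu_L(K^c)\le\eta$.

Put $m=\pi(f\mathbf 1_K)/\pi(K)$ and $\varphi=(f-m)\mathbf 1_K$. Then $\pi(\varphi)=0$ and $|f-m-\varphi|\le2\cdot\mathbf 1_{K^c}$. It follows that $|\pi(f)-m|\le2\eta$ and

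$$
|\nu_L(f-\pi(f))|\le|\nu_L(\varphi)|+4\eta.
$$

It suffices to prove $\nu_L(\varphi)\to0$. Since $a=a_R$ is bounded away from zero on $K$, we may rescale $\varphi$ so that $|\varphi|\le a$.

**Poisson's equation.** The kernel $Q_\theta(x,dy)=P_\theta(x,dy)-a(x)\beta(dy)$ is nonnegative, and $a=1-Q_\theta1$. Telescoping gives $\sum_{j\ge0}Q_\theta^ja\le1$. Thus

$$
g_\theta=\sum_{j\ge0}Q_\theta^j\varphi
$$

converges absolutely, is jointly measurable in $(\theta,x)$, and satisfies $|g_\theta|\le1$. Moreover, $g_\theta-P_\theta g_\theta=\varphi-a\,\beta(g_\theta)$. Integrating against $\pi$ gives $\pi(a)\beta(g_\theta)=0$. As $\pi(a)>0$, we conclude that

$$
g_\theta-P_\theta g_\theta=\varphi.\tag{6}
$$

**Telescoping.** Fix $\delta>0$ and set $\psi_1=\theta_1$. Let $\psi_{\ell+1}=\psi_\ell$ if $|\theta_{\ell+1}-\psi_\ell|\le\delta$, and $\psi_{\ell+1}=\theta_{\ell+1}$ otherwise. Then $|\psi_\ell-\theta_\ell|\le\delta$. The times $1,\dots,n_L$ split into at most $1+D_L/\delta$ blocks, on each of which $\psi_\ell$ is a constant element of $\Theta$.

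Both $\psi_\ell$ and the event $\{\ell\le n_L\}$ are $\mathcal F_\ell$-measurable, so (6) gives

$$
L\nu_L(\varphi)=\mathbb E\sum_{\ell\le n_L}\big[g_{\psi_\ell}(X_\ell)-g_{\psi_\ell}(X_{\ell+1})\big]
+\mathbb E\sum_{\ell\le n_L}(P_{\theta_\ell}-P_{\psi_\ell})g_{\psi_\ell}(X_\ell).
$$

On each block the first sum telescopes to at most $2$ in absolute value. Hence, for every $\rho>0$,

$$
|\nu_L(\varphi)|\le\frac2L\Big(1+\frac{\mathbb ED_L}{\delta}\Big)+\omega_\rho(\delta)+2\nu_L(|x|>\rho).
$$

Let $L\to\infty$, then $\delta\to0$, then $\rho\to\infty$, using (4) and Lemma 2.1(iii). □

### A.5 Proof of Theorem 4.1

**Part (b).** Assume $|f|\le1$. For each $b$, Lemma 3.1 and Proposition 3.3 give $\nu_L(f-\pi(f))\to0$. Removing the stopping changes this average by at most $2\,\mathbb P(\tau<\infty)$. By (2),

$$
\limsup_L|\mathbb E\hat f_L-\pi(f)|\le2\,\mathbb P(\tau<\infty).
$$

Under Assumption B the right side tends to zero as $b\to\infty$.

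**Part (a), bounded $f$.** By (5) and Assumption A, almost surely $T_1+T_2\le t^2:=3db$, and so $|\mu_3-\mu_1|\le2t$. Since $T_2\le t^2$, some point $y_i$ of the second iteration lies within $t$ of $\mu_3$, and hence within $3t$ of $\mu_1$.

If $\{x\in S:|x-\mu_1|>3t\}$ had positive Lebesgue measure, then with positive probability $X_2$ and all of the next $N$ proposals would lie in it. This set is therefore null. Almost surely, all points of positive weight, and hence all $\mu_\ell$, lie in a fixed ball $\{|x|\le R\}$. After enlarging $b$ we have $\tau=\infty$ almost surely, and part (b) applies.

**Part (a), integrable $f$.** We now use only that $\tau=\infty$ and that $\pi$ has bounded support. Put $J_L=\nu_L(1/\pi)$. This is finite, since Lemma 2.1(i) gives $P_\theta(1/\pi)\le(1+C\lambda(S))/\pi$. Inserting

$$
\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}(1+\pi(y))\le\Big(1+\frac1{\pi(x)}\Big)\pi(y)
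$$

into Lemma 3.2 gives, for every $h:S\to[0,\infty)$,

$$
\nu_L(h)\le C_R\big[h(x_1)/L+(1+J_L)\,\pi(h)\big].\tag{7}
$$

As $\lambda(S)<\infty$, we can choose $0<\varepsilon\le\pi(x_1)$ with $C_R\,\lambda(0<\pi<\varepsilon)\le1/2$. Taking $h=\mathbf 1\{\pi<\varepsilon\}/\pi$ in (7) gives $J_L\le1/\varepsilon+(1+J_L)/2$. Thus $J_L\le1+2/\varepsilon$ for all $L$.

Now (7) shows that $\nu_L(|f|)<\infty$ and that

$$
\limsup_L\nu_L\big(|f|\mathbf 1\{|f|>M\}\big)\le C\,\pi\big(|f|\mathbf 1\{|f|>M\}\big).
$$

The right side tends to zero as $M\to\infty$. Apply the bounded case to $f\mathbf 1\{|f|\le M\}$ and use (2). □

### A.6 Proof of Proposition 5.1

**(a)** We check (4) for the modified algorithm, which never leaves $\Theta$. Lemma 3.1 bounds the whole movement of its parameter, and also the contribution of the states before adaptation stops. From then on the chain runs from some state $x$ with a fixed $\theta$. By Lemma 2.1, $r=r_\theta(x)<1$, and induction on $j$ gives

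$$
P_\theta^j(x,\cdot)\le r^j\delta_x+\frac{C}{(1-r)\pi(x)}\,\pi.
$$

Hence $\sup_jP_\theta^j(x,\{|y|>R\})\to0$ as $R\to\infty$. Dominated convergence over the random pair $(x,\theta)$ proves (4), and Proposition 3.3 applies.

**(b)** The states are bounded and the projection is 1-Lipschitz, so $|\theta_{\ell+1}-\theta_\ell|\le C/\ell$. Thus (4) holds with $\tau=\infty$. Apply Proposition 3.3 and the last step of Appendix A.5.

**(c)** Take $d=2$, $N=1$, $\gamma=0$ and

$$
\mathcal Y=\{((s,0),\Sigma_*):|s|\le1\},\qquad \Sigma_*=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
$$

Write $q_s$ for the Gaussian independence proposal, so that $w_i\propto\pi(y_i)/q_s(y_i)$. Let $z_\ell$ be the first coordinate of $w_0y_0+w_1y_1$. Then $s_{\ell+1}$ is $s_\ell+(z_\ell-s_\ell)/(\ell+1)$ clipped to $[-1,1]$. Start at $x_1=0$ and $s_1=0$.

Let $A_0$ be the unit square centred at the origin. For $k\ge1$ put $R_k=4^{k^2}$, and let $A_k^\pm$ be the squares of side $1/R_k$ centred at $\pm(R_k,R_k)$. Let $\pi$ be uniform on each square, with mass $1/2$ on $A_0$ and mass $2^{-k-2}$ on each of $A_k^\pm$.

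Below, $k\to\infty$ and constants do not depend on $k$. Write

$$
R=R_k,\qquad R'=R_{k-1},\qquad u(s)=R^{-2}e^{-R^2-sR},\qquad L=\lceil1/u(1/2)\rceil.
$$

On $A_k^\pm$ we have $\log q_s=-R^2\mp sR+O(1)$. Up to constant factors, a proposal therefore falls in $A_k^\pm$ with probability $u(\pm s)$, and there $q_s/\pi$ equals $2^ku(\pm s)$.

*Arrival.* Let $n$ be the first iteration whose proposal lies in a square of index at least $k$. Since $u(s)+u(-s)\ge u(0)$, we have $\mathbb En\le C/u(0)=o(L)$. The probability of proposing in a square of index above $k$ by time $L$ is at most $CL\sum_{j>k}e^{-R_j^2+R_j}=o(1)$, and we discard that event.

Put $H=\sum_{\ell\le n}[u(s_\ell)+u(-s_\ell)]$. At most one proposal up to time $n$ falls in $A_k^+\cup A_k^-$, so $\mathbb EH\le C$. For $\ell<n$ we have $|s_{\ell+1}-s_\ell|\le3R'/(\ell+1)$. Hence $|s_\ell-s_n|\le6/R$ whenever $n-n/(RR')\le\ell\le n$, which gives

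$$
n\,u(\pm s_n)\le e^6RR'H.\tag{8}
$$

The weight of the $n$th proposal tends to one uniformly, so it is selected with probability $1-o(1)$. Suppose that it lies in $A_k^+$. The other case is the same with signs reversed.

*Trapping.* Call a later iteration a failure if its proposal is selected or has weight above $1/4$. From iteration $n$ until the first failure, $z_\ell\ge R/2-1$, and so $z_\ell-s_\ell\ge R/4$. Up to and including that failure,

$$
s_\ell\ge\min\Big\{1,\ s_n+\frac R4\log\frac{\ell+1}{n+1}\Big\},\qquad
u(s_\ell)\le u(1)+u(s_n)\Big(\frac{n+1}{\ell+1}\Big)^{R^2/4}.
$$

At a state $x\in A_k^+$, the mean of $w_1$ is at most $q_{s_\ell}(x)/\pi(x)\le C2^ku(s_\ell)$. By Markov's inequality, the failure probability is at most five times this. Summing over $n<\ell\le L$ and using (8), the conditional probability of a failure by time $L$ is at most

$$
C2^k\Big(Lu(1)+\frac{n\,u(s_n)}{R^2}\Big)\le C2^k\Big(e^{-R/2}+\frac{HR'}R\Big).
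$$

The expectation of this bound tends to zero. So, with probability $1-o(1)$, the chain remains in $A_k^+\cup A_k^-$ from time $n+1$ to time $L+1$. For $f=\mathbf 1_{A_0}$, equation (2) gives $\mathbb E\hat f_L\le\mathbb En/L+o(1)\to0$ along these values of $L$, whereas $\pi(f)=1/2$. □
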